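# Simple Certificates for Relevant Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\delta$-relevant set is a set of features which, once fixed, preserves a classifier's prediction with probability at least $\delta$. Izza et al. stated in 2021 that, for decision trees, deciding whether such a set of size at most $k$ exists is in NP. Their argument uses a logic encoding, and their later proofs use a case analysis of each feature on each tree path, followed by further encodings. This paper proves the result in a few lines, with no encoding and no case analysis. The fixed features define a box, and the verifier runs the tree on that box. The proof covers multi-valued features, any number of classes and repeated tests, and it carries over to real-valued features. It also yields a linear-arithmetic encoding of relevant sets with one constraint per tree edge.

## 1 Introduction

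Wäldchen et al. [12] introduced $\delta$-relevant sets as explanations that may fail on a controlled fraction of feature space. For boolean circuits, deciding whether a small one exists is complete for $\mathrm{NP}^{\mathrm{PP}}$ [12]. The main result of Izza, Ignatiev, Narodytska, Cooper and Marques-Silva [7, Proposition 4] is that the problem is in NP for decision trees (DTs).

This paper gives a shorter proof of that result. The existing proofs first describe the paths of the tree, and then work out how the fixed features affect each path. Most of their work lies in the second step. That step disappears if the features are fixed once, at the root, before the tree is read.

The paper makes two contributions. First, it proves membership in NP for all the DTs considered in [7], directly from the definitions. Second, it derives from the proof the algorithmic consequences sought in [7], including an encoding into satisfiability modulo theories (SMT) with linearly many constraints.

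**Related work.** The argument in [7] reduces the problem to SMT. It weights paths by their unconditioned probabilities, and so can give a wrong answer (see the supplementary material). Correct proofs appear in [8, Section 3] and [6, Section 4], which are the closest earlier work. They count the points on each path and obtain membership in NP from two SMT encodings of that count. Guessing a set and applying the count of [8, Section 3.2] directly is the simplest earlier route we know for general domains, and it is our point of comparison. For boolean features tested at most once per path, one can instead use a standard bottom-up count [2, Proposition 8]. The problem is NP-hard already in that case [1, 2].

The ingredients used here are known. Passing boxes down a tree is a common technique in verification [3, 11], and Hutter et al. [5] compute marginal predictions of a tree from the sizes of its leaf boxes. Our verifier adds up the same numbers as [8]. What we claim is a shorter derivation of an already elementary result, and no new counting principle.

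**Organization.** Section 2 fixes the notation. Section 3 contains the proof and compares it with the earlier ones. Section 4 derives the algorithmic consequences, and Section 5 sums up.

## 2 Preliminaries

**Classification problems.** We follow the notation of [7]. The features are $\mathcal F=\{1,\dots,m\}$, and feature $i$ has a nonempty finite domain $\mathbb D_i$. (Real-valued features are treated at the end of Section 3.) A classifier is a function $\kappa$ from $\mathbb F=\mathbb D_1\times\dots\times\mathbb D_m$ to a set of classes $\mathcal K$. The prediction to be explained is $c=\kappa(\mathbf v)$, for a given $\mathbf v\in\mathbb F$. A *box* is a set $A_1\times\dots\times A_m$, whose *sides* $A_i\subseteq\mathbb D_i$ may be empty.

**Relevant sets.** We write $\mathbf x_{\mathcal S}=\mathbf v_{\mathcal S}$ when $x_i=v_i$ for all $i\in\mathcal S$.

**Definition 1** ($\delta$-relevant set [7, 12]). Let $\delta\in[0,1]$, and let $\mathbf x$ be uniform on $\mathbb F$. A set $\mathcal S\subseteq\mathcal F$ is *$\delta$-relevant* if
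$$\Pr\nolimits_{\mathbf x}(\kappa(\mathbf x)=c\mid \mathbf x_{\mathcal S}=\mathbf v_{\mathcal S})\ge\delta .$$

The left-hand side is the *precision* of $\mathcal S$. Features and classes need not be boolean, so this definition includes the C$\delta$-relevant sets of [7].

**Decision trees.** A DT is a rooted tree. Each internal node tests one feature $i$, and its outgoing edges carry literals $x_i\in\mathbb E$ with $\mathbb E\subseteq\mathbb D_i$. A path may test a feature many times. Each leaf carries a class, and $\mathcal L$ denotes the set of leaves with class $c$. As in [7], every $\mathbf x\in\mathbb F$ satisfies the literals of exactly one root-to-leaf path, and $\kappa(\mathbf x)$ is the class of that leaf.

The input consists of the domains, the tree, $\mathbf v$, a rational $\delta$ and an integer $k$, with numbers in binary. Each $\mathbb D_i$ and each $\mathbb E$ is a list of values or of integer intervals. Any number of such lists can be intersected, and the result counted, in polynomial time, since intersection creates no new values or endpoints.

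**Running example.**

```
(1) x1 ──1──> (2) class 1
     └───0──> (3) x2 ──0──> (4) class 0
                   └───1──> (5) x3 ──0──> (6) class 0
                                 └───1──> (7) class 1
```
*Figure 1: A DT for $x_1\lor(x_2\land x_3)$.*

**Example 1.** In Figure 1 all domains are $\mathbb B=\{0,1\}$. We take $\mathbf v=(0,1,1)$, so that $c=1$ and $\mathcal L=\{2,7\}$.

## 3 Relevant Sets for DTs

This section proves the main result.

**Proposition 1.** *Given a DT, $\mathbf v$, $\delta$ and $k$, deciding whether there is a $\delta$-relevant set of size at most $k$ is in NP.*

*Proof.* Guess $\mathcal S$ with $|\mathcal S|\le k$. The points with $\mathbf x_{\mathcal S}=\mathbf v_{\mathcal S}$ form a box $B$, obtained from $\mathbb F$ by shrinking side $i$ to $\{v_i\}$ for each $i\in\mathcal S$.

Place $B$ at the root and pass it down the tree: on crossing an edge $x_i\in\mathbb E$, intersect side $i$ with $\mathbb E$. The box $B_u$ that arrives at node $u$ consists of the points of $B$ that satisfy all literals on the way to $u$. Each point of $B$ arrives at exactly one leaf, so $\mathcal S$ is $\delta$-relevant if and only if
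$$\sum\nolimits_{u\in\mathcal L}|B_u|\;\ge\;\delta\,|B|. \tag{1}$$

The size of a box is the product of the sizes of its sides. Checking (1) thus takes one intersection per edge and a product of $m$ integers per box. All counts are at most $|\mathbb F|$, and so have polynomially many bits. Hence the check runs in polynomial time. $\square$

**Example 2.** For the running example and $\mathcal S=\{2\}$, the root receives $B=\mathbb B\times\{1\}\times\mathbb B$. The leaves of class 1 receive $B_2=\{1\}\times\{1\}\times\mathbb B$ and $B_7=\{0\}\times\{1\}\times\{1\}$. The precision is therefore $(2+1)/4=3/4$.

**Comparison with earlier proofs.** Table 1 lists the steps of [8] and what replaces them. Its first three rows apply even if the encodings of [8] are skipped and its count is used directly as a verifier.

| Step in [8] | In Proposition 1 |
|---|---|
| For each path, merge repeated tests and separate tested from untested features | One rule, applied at every edge |
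| Define a factor for each feature and path by five cases (fixed or free, tested or not, consistent or not) | No cases: $\mathcal S$ and $\mathbf v$ are not consulted once $B$ is formed |
| Obtain the denominator by a second sum over all paths | The denominator is the size of $B$ |
| Encode the count in SMT | Not needed |

*Table 1: The steps removed.*

The proof uses two properties of DTs: a literal cuts a box into a box, and different leaves receive disjoint sets. Neither can be dropped unless $\mathrm{NP}=\mathrm{coNP}$. Indeed, for $\delta=1$ and $k=0$ the problem asks whether $\kappa$ is constant, which is coNP-hard for 3-DNF formulas. If nodes could test conjunctions, a chain testing the terms in turn would compute any such formula. If paths could overlap, with class 0 as the default, one path per term would do so.

**Real-valued features.** A footnote of [7] mentions continuous features, and the same proof covers them. Let some domains be bounded real intervals of positive length, with literals given by finite unions of intervals. All endpoints and all $v_i$ are rational. Precision now means the probability of class $c$ when the features in $\mathcal S$ are fixed and the others are drawn independently and uniformly.

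Rescale the real axes so that all endpoints are integers. Measure side $i$ by its length if $i$ is a real-valued feature outside $\mathcal S$, and by its cardinality otherwise. With $|\cdot|$ read as the product of these measures, the precision is again $\sum_{u\in\mathcal L}|B_u|/|B|$. All sizes are again integers with polynomially many bits, so (1) is checked as before.

## 4 Computing Relevant Sets

This section derives the algorithmic statements that accompany the main result in [7]. Proposition 1 does not depend on it.

**Smallest and subset-minimal sets.** The usual self-reduction turns the decision problem into a search procedure.

**Proposition 2.** *For DTs, the least size of a $\delta$-relevant set can be found in polynomial time with $\lceil\log_2(m+1)\rceil$ calls to an NP oracle. A set of that size, which is also subset-minimal, can be found with $m$ further calls.*

*Proof.* The set $\mathcal F$ has precision 1, so binary search over $\{0,\dots,m\}$ finds the least size $k^*$.

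Whether a given $\mathcal U\subseteq\mathcal F$ contains a $\delta$-relevant set of size $k^*$ is also an NP question, by (1). Start with $\mathcal U=\mathcal F$, and delete each feature in turn if the answer remains yes without it. The final $\mathcal U$ contains such a set $\mathcal S$. Any feature of $\mathcal U\setminus\mathcal S$ would have been deleted, so $\mathcal U=\mathcal S$. $\square$

**An SMT encoding.** One purpose of the earlier proofs was to hand the problem to a solver. Of the two encodings in [8], one multiplies variables, and the other has a variable for every path, feature and domain value. Since an edge changes only one side of a box, one linear constraint per edge is enough.

Let $e=(u,w)$ be an edge with literal $x_i\in\mathbb E$. Let $A$ be the set of values of feature $i$ allowed by the literals on the way to $u$. Define the constants
$$a_e=|\{v_i\}\cap\mathbb E|,\qquad b_e=|A\cap\mathbb E|\,/\,|A|,$$
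with $b_e=0$ if $A$ is empty. Take a boolean variable $s_i$ for each feature and a real variable $y_u$ for each node. Writing $\mathrm{ite}$ for if-then-else, impose
$$y_{\mathrm{root}}=1,\qquad y_w=\mathrm{ite}(s_i,\;a_ey_u,\;b_ey_u)\ \text{ for each edge }e,\qquad \sum\nolimits_{u\in\mathcal L}y_u\ge\delta. \tag{2}$$

**Proposition 3.** *An assignment to the $s_i$ extends to a solution of (2) if and only if $\mathcal S=\{i: s_i=1\}$ is $\delta$-relevant.*

*Proof.* The equations in (2) determine all the $y_u$. By (1), it suffices to check that $y_u=|B_u|/|B|$ satisfies them. This is clear at the root, and for an edge $(u,w)$ with $B_u$ empty. If $B_u$ is nonempty, its side $i$ is $\{v_i\}$ when $s_i=1$ and $A$ when $s_i=0$. The edge multiplies the size of this side by $a_e$ or $b_e$, respectively, and leaves the other sides unchanged. $\square$

Adding the soft clauses $(\neg s_i)$ gives a MaxSMT instance whose optima are the smallest $\delta$-relevant sets. The use of one variable per node follows the Horn encoding of exact explanations in [9]. For a fixed $\mathcal S$, the recurrence is the one used by Lundberg et al. [10], who have fractions of training data in place of $b_e$.

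**I$\delta$-relevant sets.** A set $\mathcal S$ is *I$\delta$-relevant* [7] if $\Pr_{\mathbf x}(\kappa(\mathbf x)\ne c,\ \mathbf x_{\mathcal S}=\mathbf v_{\mathcal S})\le\delta$. The same boxes decide this in polynomial time, since the condition reads
$$|B|-\sum\nolimits_{u\in\mathcal L}|B_u|\le\delta\,|\mathbb F| .$$
The event is empty for $\mathcal S=\mathcal F$, and can only grow as $\mathcal S$ shrinks. As in [7], start from $\mathcal F$ and delete each feature in turn if the condition survives. A rejected deletion would also be rejected for every smaller set, so the result is subset-minimal.

**Other classifiers.** Suppose that $\kappa$ is written in a knowledge compilation language with polynomial-time conditioning and model counting [4]. These two operations supply the number of points of $B$ with class $c$, which is the left-hand side of (1). Propositions 1 and 2 and the preceding paragraph therefore hold for such classifiers too.

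## 5 Conclusions

A relevant set for a DT can be verified by running the tree on the box that the set defines. This proves the NP membership result of [7] without case analysis or logic encodings, and with no restriction on the number of classes or on repeated tests. When an encoding is wanted, the same traversal provides one with a single linear constraint per edge. Its practical performance has not been evaluated here.

## References

[1] M. Arenas, P. Barceló, M. Romero, and B. Subercaseaux. On computing probabilistic explanations for decision trees. In *NeurIPS*, 2022.

[2] P. Barceló, M. Monet, J. Pérez, and B. Subercaseaux. Model interpretability through the lens of computational complexity. In *NeurIPS*, 2020.

[3] H. Chen, H. Zhang, S. Si, Y. Li, D. Boning, and C.-J. Hsieh. Robustness verification of tree-based models. In *NeurIPS*, 2019.

[4] A. Darwiche and P. Marquis. A knowledge compilation map. *J. Artif. Intell. Res.*, 17:229–264, 2002.

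[5] F. Hutter, H. Hoos, and K. Leyton-Brown. An efficient approach for assessing hyperparameter importance. In *ICML*, 2014.

[6] Y. Izza, X. Huang, A. Ignatiev, N. Narodytska, M. C. Cooper, and J. Marques-Silva. On computing probabilistic abductive explanations. *CoRR*, abs/2212.05990, 2022.

[7] Y. Izza, A. Ignatiev, N. Narodytska, M. C. Cooper, and J. Marques-Silva. Efficient explanations with relevant sets. *CoRR*, abs/2106.00546, 2021.

[8] Y. Izza, A. Ignatiev, N. Narodytska, M. C. Cooper, and J. Marques-Silva. Provably precise, succinct and efficient explanations for decision trees. *CoRR*, abs/2205.09569, 2022.

[9] Y. Izza, A. Ignatiev, and J. Marques-Silva. On tackling explanation redundancy in decision trees. *CoRR*, abs/2205.09971, 2022.

[10] S. M. Lundberg, G. G. Erion, and S.-I. Lee. Consistent individualized feature attribution for tree ensembles. *CoRR*, abs/1802.03888, 2018.

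[11] J. Törnblom and S. Nadjm-Tehrani. Formal verification of input-output mappings of tree ensembles. *CoRR*, abs/1905.04194, 2019.

[12] S. Wäldchen, J. MacDonald, S. Hauch, and G. Kutyniok. The computational complexity of understanding binary classifier decisions. *J. Artif. Intell. Res.*, 70:351–387, 2021.

## Supplementary Material

**A counterexample to the encoding in [7].** That encoding discards the paths that contradict $\mathbf x_{\mathcal S}=\mathbf v_{\mathcal S}$, and weights each remaining path by its probability in all of $\mathbb F$. It accepts $\mathcal S$ if the paths of class $c$ hold at least a fraction $\delta$ of the remaining weight.

Take the running example with $k=1$ and $\delta=4/5$. The paths to leaves $2,4,6,7$ have probabilities $\frac12,\frac14,\frac18,\frac18$. For $\mathcal S=\{2\}$, only the path to leaf 4 is discarded. The encoding accepts, because
$$\tfrac12+\tfrac18=\tfrac58\;\ge\;\tfrac35=\tfrac45\left(\tfrac12+\tfrac18+\tfrac18\right).$$
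However, the sets $\emptyset,\{1\},\{2\},\{3\}$ have precisions $\frac58,\frac14,\frac34,\frac34$, so the correct answer is no. Fixing $x_2$ removes half of the points at leaf 2 and none at leaves 6 and 7, and the constant weights miss this. The later proofs [6, 8] are not affected.
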